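\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Pcal}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Stretched-Exponential Sparsity Barrier for Mean-Reverting Portfolios and Smallest Sparse Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A useful mean-reverting portfolio has low predictability, sufficient variance and few assets. We ask how many assets an efficient algorithm must hold to perform nearly as well as the best portfolio with $k$ assets. Under the Exponential Time Hypothesis, the worst-case answer is $\exp(k^{\Theta(1)})$. Our main result is the lower bound. Given a positive definite $N\times N$ matrix with unit diagonal, no algorithm running in time $f(k)N^{O(1)}$ can tell whether its smallest $k$-sparse eigenvalue is at most $\varepsilon$ or its smallest $2^{k^{1/3}/\log k}$-sparse eigenvalue is at least $1-\varepsilon$. In contrast, a quasi-polynomial relaxation of the sparsity is known to suffice for the largest sparse eigenvalue. The proof is a two-stage reduction. The first stage encodes a constraint satisfaction problem so that collisions between assets are described by low-degree polynomials. The second uses polynomial interpolation to show that many small positions cannot replace a large one. We complement the lower bound by rounding the standard semidefinite relaxation to a portfolio with $2^{O(\sqrt{k/\varepsilon})}$ assets, with error $\varepsilon$ in predictability and volatility.
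\end{abstract}

\section{Introduction}

Statistical arbitrage relies on baskets of assets whose value keeps returning to its mean. Such a basket can be traded profitably only if it has few constituents and fluctuates enough to cover trading costs \cite{dAsp,CdA}. With the predictability criterion of Box and Tiao \cite{BT}, these requirements lead to the problem
\[
(P):\qquad \min_{x\in\R^N}\ x^TMx\qquad\text{subject to}\qquad x^TAx\ge\phi,\quad x^Tx=1,\quad \|x\|_0\le k .
\]
Here $A\succ0$ is the covariance matrix of the assets and $M\succ0$ is that of their one-step predictors. We call an instance \emph{normalized} if all diagonal entries of $M$ and $A$ are at most one. This only fixes the unit of variance.

Cuturi and d'Aspremont \cite{CdA} approach $(P)$ through a semidefinite program (SDP) in the style of \cite{dAEJL}. With its $\ell_1$ penalty written as a constraint, it reads
\begin{equation}\label{eq:sdp}
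\min_{Y\succeq0}\ \tr(MY)\qquad\text{subject to}\qquad \tr(AY)\ge\phi,\quad \tr(Y)=1,\quad \|Y\|_1\le k .
\end{equation}
Mousavi and Shen \cite{MS} point out that the portfolio extracted from this relaxation carries no guarantee. They propose a penalty decomposition method that reaches a stationary point of $(P)$, followed by greedy exchanges of assets; see also \cite{MM}. These results do not compare the output with the global optimum. Since $(P)$ is NP-hard, it is natural to let an algorithm hold $s>k$ assets and ask how large $s$ must be for it to nearly match the optimum for $k$.

For two neighboring problems, a moderate $s$ is enough. In least squares with unit-norm columns, $O(k/\varepsilon)$ greedily chosen columns match any $k$-sparse unit vector up to an error $\varepsilon$ \cite{SSZ}. In sparse PCA, which concerns the \emph{largest} sparse eigenvalue, Iakovidis and Pensia \cite[Remark 1.7]{IP} obtain any fixed fraction below one of the optimum with $s=k^{O(\log k)}$.

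The known lower bounds leave room for a similar result for $(P)$. Exact verification of restricted isometry and restricted eigenvalue conditions is NP-hard \cite{TP,DF}. For restricted isometry, hardness with a constant gap is known when $s/k$ is constant \cite{NW,Weed}, and assumptions of planted clique type reach $s$ nearly quadratic in $k$ \cite{WBP}. The sparsest exact linear dependence is also hard to approximate \cite{BGLR}, but that statement gives no constant gap in the eigenvalue.

We show that $(P)$ is much harder than these results suggest. Under the Exponential Time Hypothesis (ETH), no efficient algorithm holding $2^{k^{1/3}/\log k}$ assets is guaranteed to do noticeably better than a \emph{single asset}, even when some portfolio with $k$ assets is almost white noise. To our knowledge, this is the first hardness result for sparse eigenvalues that combines a constant gap with a superpolynomial relaxation of $k$. It separates the smallest sparse eigenvalue from the largest.

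As a companion result, we round (\ref{eq:sdp}) to $2^{O(\sqrt{k/\varepsilon})}$ assets on every normalized instance. The rounding bounds for sparse PCA in \cite{CDWZ,DZ} either lose a growing factor or depend on properties of the SDP solution. Together, our two results show that the required number of assets is stretched-exponential in $k$ and independent of $N$. The exponents $1/3$ and $1/2$ do not match.

Section~\ref{sec:main} states the results and outlines the reduction. Sections~\ref{sec:one} and~\ref{sec:two} carry out its two stages. Section~\ref{sec:round} presents the rounding algorithm, and Section~\ref{sec:end} concludes.

\medskip
{\it Notation}. We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. The norm $\|\cdot\|$ is Euclidean, $\|Y\|_1=\sum_{i,j}|Y_{ij}|$, and $I_N$ is the identity matrix. On the subsets of a finite set, $\mu_p$ is the distribution that includes each element independently with probability $p$. An algorithm is \emph{fixed-parameter tractable} (FPT) if it runs in time $f(k)$ times a polynomial in the input length, for some computable $f$. This includes every polynomial-time algorithm. Finally,
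\[
\lambda_s(M):=\min\{x^TMx:\ \|x\|=1,\ \|x\|_0\le s\},\qquad s(k):=\big\lfloor 2^{k^{1/3}/\log k}\big\rfloor\quad(k\ge2).
\]

\section{Main Results and the Two-Stage Reduction}\label{sec:main}

\subsection{Hardness and Approximability of the Mean-Reverting Problem}

A constraint satisfaction problem (CSP) $\Psi$ has $n\ge2$ variables over an alphabet $\Sigma$ and $m$ constraints. Each constraint involves at most $r$ variables and is given by its truth table. Let $\val(\Psi)$ be the largest fraction of constraints that one assignment satisfies. We exclude the trivial case $\val(\Psi)=0$. Sections~\ref{sec:one} and~\ref{sec:two} prove the following unconditional statement.

\begin{proposition}\label{prop:red}
Given $\Psi$ and a rational $\delta\in(0,1/2)$, one can compute an integer $k$, depending only on $(n,m,\delta)$, and a rational matrix $M\succ0$ with unit diagonal such that
\begin{itemize}
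\item[(i)] $\lambda_k(M)\le\delta$ if $\val(\Psi)=1$;
\item[(ii)] $\lambda_{s(k)}(M)\ge1-\val(\Psi)-8\delta$.
\end{itemize}
The running time is $f(n,m,\delta)\,|\Sigma|^{O(r)}$ for a computable function $f$.
\end{proposition}

ETH asserts that 3SAT has no subexponential-time algorithm. We use it only through a theorem of Guruswami, Lin, Ren, Sun and Wu \cite[Theorem 1.2]{GLRSW}: under ETH, there is $\varepsilon_0>0$ such that no FPT algorithm with parameter $n$ distinguishes $\val(\Psi)=1$ from $\val(\Psi)\le1-\varepsilon_0$ for CSPs with $r=2$.

\begin{theorem}\label{thm:hard}
Let the input be an integer $k$ and a rational matrix $M\succ0$ with unit diagonal.
\begin{itemize}
\item[(i)] Assume ETH. For every fixed $\varepsilon\in(0,1/2)$, no FPT algorithm distinguishes
\[
\lambda_k(M)\le\varepsilon\qquad\text{from}\qquad\lambda_{s(k)}(M)\ge1-\varepsilon
\]
for all large $k$.
\item[(ii)] Assume only $\mathrm{FPT}\ne\mathrm{W}[1]$. For every fixed integer $C\ge1$, no FPT algorithm finds, for all large $k$, a unit vector $x$ with $\|x\|_0\le s(k)$ and $x^TMx\le C\lambda_k(M)$.
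\end{itemize}
\end{theorem}

\begin{proof}
The construction below allows $k$ in Proposition~\ref{prop:red} to exceed any prescribed constant.

(i) Start from an instance of \cite{GLRSW}. If a pair of variables carries a fraction $p$ of the constraints, replace these constraints by $\lceil pn^2\rceil$ copies of their conjunction. Then $m\le2n^2$, and the gap is at least $\varepsilon_0/2$. Next, take the conjunctions of all $a$-tuples of constraints as the new constraints. This raises the value to the power $a$. For a suitable constant $a$, the arity is constant and the value is either $1$ or at most $\varepsilon/2$. Apply Proposition~\ref{prop:red} with $\delta\le\varepsilon/16$.

(ii) Finding a clique of size $n$ is a CSP with $r=2$ and $m=\binom n2$, whose value is either $1$ or at most $1-1/m$. Take $\delta=1/((C+9)m)$. In the first case $\lambda_k(M)\le\delta$, and in the second $\lambda_{s(k)}(M)\ge(C+1)\delta$. The objective value of $x$ would separate the two cases.
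\end{proof}

The hard matrices arise from ordinary price models.

\begin{corollary}\label{cor:P}
Assume ETH, and fix a rational $\phi\in(0,1)$ and $\varepsilon\in(0,(1-\phi)/2)$. Consider instances of $(P)$ that come from a stationary vector autoregression of order one, in which every asset has variance one and the optimal value is at most $\varepsilon$. Every single asset is feasible. There is such a family in which every single asset has objective value $1-\phi$, and no FPT algorithm always finds a unit vector $x$ with
\[
\|x\|_0\le s(k)\qquad\text{and}\qquad x^TMx<1-\phi-\varepsilon .
\]
\end{corollary}

\begin{proof}
Given a matrix $M_0$ from Theorem~\ref{thm:hard}(i), put $M=(1-\phi)M_0$, $A=M+\phi I_N$ and $\Theta=(MA^{-1})^{1/2}$. These matrices commute, and $\Theta$ has spectral radius below one. Let $p_t=\Theta p_{t-1}+\xi_t$ with independent $\xi_t\sim\mathcal N(0,\phi I_N)$. The stationary covariance is $\phi(I_N-\Theta^2)^{-1}=A$, and the predictor has covariance $\Theta A\Theta=M$. Every unit vector meets the volatility constraint. If $\lambda_k(M_0)\le\varepsilon$, the optimal value is at most $\varepsilon$. If $\lambda_{s(k)}(M_0)\ge1-\varepsilon$, no vector $x$ as in the statement exists. Running the algorithm for its allotted time and checking its output would separate the two cases.
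\end{proof}

\begin{remark}
A bound on leverage in place of sparsity does not help. Suppose that $M$ has unit diagonal and $\lambda_s(M)\ge1-\varepsilon$, and let $x$ be a unit vector with $\|x\|_1^2\le s-1$. Let $\tilde x$ be the mean of $s$ independent vectors, each equal to $\|x\|_1\operatorname{sign}(x_i)e_i$ with probability $|x_i|/\|x\|_1$. Then
\[
0\le\E\big[\tilde x^TM\tilde x-(1-\varepsilon)\|\tilde x\|^2\big]=\big(1-\tfrac1s\big)\big(x^TMx-1+\varepsilon\big)+\tfrac{\varepsilon}{s}\|x\|_1^2 ,
\]
so $x^TMx\ge1-2\varepsilon$. In particular, the matrices in the second case of Theorem~\ref{thm:hard}(i) satisfy the restricted eigenvalue condition of order $\Omega(s(k))$.
\end{remark}

The next result, proved in Section~\ref{sec:round}, shows that a stretched exponential is the correct type of growth.

\begin{theorem}\label{thm:alg}
Let $(P)$ be normalized and feasible with optimal value $\opt$, and let $\varepsilon\in(0,1)$. Algorithm~\ref{alg:round} returns a unit vector $x$ with
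\[
x^TMx\le\opt+\varepsilon,\qquad x^TAx\ge(1-\varepsilon)\phi-\varepsilon,\qquad \|x\|_0\le2^{O(\sqrt{k/\varepsilon})}.
\]
It solves (\ref{eq:sdp}) and one linear program, finds the roots of one polynomial of degree $O(\sqrt{k/\varepsilon})$, and uses $\mathrm{poly}(N,1/\varepsilon)$ further arithmetic operations and square roots.
\end{theorem}

\subsection{Overview of the Reduction}

The assets have $k$ \emph{types}. An asset is a partial assignment to $\Psi$, and its type specifies which bits it assigns. One part of $M$ penalizes disagreement between types. It vanishes on the $k$ assets obtained from a satisfying assignment.

This part alone creates no hardness. The exposure of one asset to another type can be cancelled by many tiny positions that agree with the asset but not with each other. Such positions contribute almost nothing to $\|x\|$.

We therefore add a second part to $M$. For a random set $J$ of types, it sums the positions of assets that have the same type and agree on the bits common to $J$. We show that, for a sparse portfolio, its value is a polynomial of degree $\ell$ in the density of $J$, where $\ell$ is slightly larger than $\log s$. Tiny positions that cancel an exposure give this polynomial a large derivative at zero. A nonnegative low-degree polynomial with a large derivative must be large somewhere, so these positions are expensive. Once they are removed, the remaining portfolio can be decoded into assignments.

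Stage one constructs the assets and establishes their combinatorial properties. Stage two defines $M$ and makes the above argument precise.

\section{Stage One: Encoding Partial Assignments as Assets}\label{sec:one}

We use the theorem of Park and Pham \cite[Theorem 1.1]{PP} in the following form. There is an absolute constant $K$ with this property. Let $\Fcal$ be a family of subsets of a set of size at most $k$, where $k\ge2$. If $\Fcal$ is closed under taking supersets and $\mu_p(\Fcal)\le1/2$, then there is a family $\Gcal$ such that every member of $\Fcal$ contains a member of $\Gcal$ and
\begin{equation}\label{eq:PP}
\sum_{G\in\Gcal}\Big(\frac{p}{K\log k}\Big)^{|G|}\le\frac12 .
\end{equation}

\paragraph{Parameters.} For a large integer $\ell$, put
\[
w=m\lceil17\ell^2/\delta^2\rceil,\qquad B=\lceil\ell(\log\ell)^{5/2}\rceil,\qquad k=wB,\qquad s=s(k),
\]
\[
\theta=\frac1n,\qquad \eta=k^{-6},\qquad \Delta=\lceil12n\ln k\rceil,\qquad q_j=\frac{\theta}{7K(j+1)\log^2k}.
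\]
For fixed $(n,m,\delta)$, we have $k=\Theta(\ell^3\log^{5/2}\ell)$, and hence $\log s=o(\ell)$. We can therefore compute an $\ell$, as large as we wish, for which
\begin{gather}
4/k^2\le\theta,\qquad Bq_\ell\ge4,\qquad 2\log s\le\delta^2\ell,\qquad Bs^22^{-\ell}\le\delta,\label{eq:par1}\\
16\ell^2\le\delta^2(w-1),\qquad 1+\Delta+2\Delta^{1/4}w^{3/4}\le\delta(w-1).\label{eq:par2}
\end{gather}
Note also that $Bq_0\ge\ell$ and $(1-\theta)^\Delta\le\eta^2$.

\paragraph{Types.} The set of types is $U=[w]\times[B]$. It consists of $w$ \emph{blocks} of size $B$. Attach one constraint of $\Psi$ to each block, and hence to each type in it, so that every constraint is used for $w/m$ blocks. A \emph{transversal} is a set $W\subseteq U$ with one type from each block. Random transversals are uniform, so $\Pr(G\subseteq W)\le B^{-|G|}$ for every $G\subseteq U$.

Let $h$ be the least positive multiple of $n^k$ with $2^h\ge|\Sigma|$. Represent values through a fixed surjection $\{0,1\}^h\to\Sigma$. An assignment is then a bit string indexed by $\Omega=[n]\times[h]$. Choose sets $R(\omega)\subseteq U$ such that $R(\omega)$ has distribution exactly $\mu_\theta$ when $\omega$ is uniform on $\Omega$. This is possible because $n^k$ divides $|\Omega|$.

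For a type $u$, let $V_u$ consist of the positions $\omega$ with $u\in R(\omega)$ and of all positions of the variables in the constraint of $u$. Then $|V_u|\le(r+1)h$. For nonempty $I\subseteq U$, put $V_I=\bigcap_{u\in I}V_u$.

\paragraph{Assets.} For every nonempty $I\subseteq U$, greedily color the strings in $\{0,1\}^{V_I}$ so that distinct strings at Hamming distance at most $\eta^{|I|}|\Omega|$ get different colors. Call this coloring $\chi_I$. The number of colors is at most the volume of a Hamming ball, which is at most $2^{H(\eta^{|I|})|\Omega|}$. Here $H(p)\le2\sqrt p$ is the binary entropy.

A \emph{palette} $c=(c_I)$ chooses one color for each $I$. Since
\[
\sum_{I\ne\emptyset}H(\eta^{|I|})\le\sum_{j\ge1}k^j\cdot2k^{-3j}\le4/k^2\le\theta,
\]
there are at most $2^{\theta|\Omega|}=2^h$ palettes.

An \emph{asset} is a triple $(c,u,z)$, where $c$ is a palette, $u$ is a type, and $z\in\{0,1\}^{V_u}$ satisfies the constraint of $u$ and has $\chi_I(z|_{V_I})=c_I$ for every $I\ni u$. The number of assets is $N\le k2^{(r+2)h}$. As $2^h\le2^{n^k}|\Sigma|$, the colorings and the assets can be computed in the time stated in Proposition~\ref{prop:red}.

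\medskip
The matrix $M$ will have one diagonal block for each palette. In the rest of this section we fix a palette, consider only its assets, and write $z_i$ for the string of asset $i$. The colorings give the following property.

\begin{itemize}
\item[(D)] If the types of $i$ and $j$ belong to $I$, then $z_i$ and $z_j$ either agree on $V_I$ or differ in more than $\eta^{|I|}|\Omega|$ positions of $V_I$.
\end{itemize}

We say that $J\subseteq U$ \emph{merges} two assets of the same type $u$ if their strings agree on $V_{J\cup\{u\}}$. For each $J$ this is an equivalence relation, and it becomes coarser as $J$ grows. The empty set merges no two distinct assets. The first lemma shows that assets which are not yet merged are hard to merge.

\begin{lemma}\label{lem:cover}
Let $i,j$ be assets of type $u$ that are not merged by $I\subseteq U$. There is a family $\Gcal_I$ of nonempty subsets of $U\setminus I$ with
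\[
\sum_{G\in\Gcal_I}q_{|I|}^{\,|G|}\le\frac12
\]
such that every $J\subseteq U\setminus I$ for which $I\cup J$ merges $i,j$ contains a member of $\Gcal_I$.
\end{lemma}

\begin{proof}
Let $\Fcal$ be the family of these sets $J$. It is closed under taking supersets in $U\setminus I$. If $z_i$ and $z_j$ differ at $\omega\in V_{I\cup\{u\}}$, then $R(\omega)\setminus I\notin\Fcal$, because $\omega\in V_v$ for all $v\in R(\omega)$. By (D),
\[
1-\mu_\theta(\Fcal)\ge\eta^{|I|+1}\ge2^{-a},\qquad\text{where } a:=\lceil6(|I|+1)\log k\rceil .
\]
The union of $a$ independent samples from $\mu_{\theta/a}$ has distribution $\mu_p$ for some $p\le\theta$. If the union lies outside $\Fcal$, so does each sample. Hence $(1-\mu_{\theta/a}(\Fcal))^a\ge2^{-a}$, that is, $\mu_{\theta/a}(\Fcal)\le1/2$. Now apply (\ref{eq:PP}), using $a\le7(|I|+1)\log k$. The bound $1/2$ excludes the empty set from $\Gcal_I$.
\end{proof}

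The next lemma is modeled on the decision tree form of H\aa stad's switching lemma \cite{Has}. The families $\Gcal_I$ take the place of the terms of a formula.

\begin{lemma}\label{lem:degree}
Let $i\ne j$ be assets of the same type. With probability at least $1-2^{-\ell}$ over a transversal $W$, the function
\[
J\mapsto\mathbf 1[J\text{ merges }i,j],\qquad J\subseteq W,
\]
is a multilinear polynomial of degree at most $\ell$ in the indicator vector of $J$.
\end{lemma}

\begin{proof}
We evaluate the function by querying membership in $J$. Let $S\subseteq W$ be the set queried so far, initially empty, and let $I=J\cap S$. If $I$ merges $i,j$, output $1$. Otherwise, if no member of $\Gcal_I$ lies in $W\setminus S$, output $0$. This is correct by Lemma~\ref{lem:cover}, since $J\setminus I\subseteq W\setminus S$. In the remaining case, query all elements of the first such member and repeat. A decision tree of depth at most $\ell$ computes a polynomial of degree at most $\ell$, so it suffices to bound the depth.

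Call a sequence $(G_1,I_1,\dots,G_a,I_a)$ \emph{admissible} if, with $I_0=\emptyset$, the following hold for each $b\in[a]$: the set $I_{b-1}$ has size at most $\ell$ and does not merge $i,j$; the set $G_b$ belongs to $\Gcal_{I_{b-1}}$ and is disjoint from $G_1,\dots,G_{b-1}$; and $I_{b-1}\subseteq I_b\subseteq I_{b-1}\cup G_b$. This notion does not involve $W$. If the depth exceeds $\ell$, then some admissible sequence has $\bigcup_bG_b\subseteq W$ and $g:=\sum_b|G_b|>\ell$. For a fixed sequence, this has probability at most $B^{-g}\le2^{-\ell}(2/B)^g$.

Given $I_{b-1}$ and $G_b$, there are at most $2^{|G_b|}$ choices of $I_b$. By Lemma~\ref{lem:cover} and $4/B\le q_\ell$,
\[
\sum_{G\in\Gcal_{I_{b-1}}}2^{|G|}(2/B)^{|G|}\le\frac12 .
\]
Thus the sum of $(2/B)^g$ over admissible sequences with $a$ steps is at most $2^{-a}$. Summing over $a\ge1$ proves the lemma.
\end{proof}

Next we show that a random transversal separates almost all members of any set of at most $s$ assets of one type.

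\begin{lemma}\label{lem:expand}
Let $T$ be a set of at most $s$ assets of type $u$. Let $\nu_T(W)$ be the number of classes of $T$ under merging by $W$. Then
\[
\E\big[\,|T|-\nu_T(W)\ \big|\ u\in W\big]\le\delta^2|T| .
\]
\end{lemma}

\begin{proof}
Replacing the member of $W$ in the block of $u$ by $u$ can only shrink $W\cup\{u\}$, and so can only increase $\nu_T(W)$. It therefore suffices to prove the bound without conditioning.

Let $W_1,\dots,W_\ell$ be independent transversals. Let $\Pcal_b$ be the partition of $T$ under merging by $W_1\cup\dots\cup W_b$. This union contains a given set $G$ with probability at most $(\ell/B)^{|G|}\le q_0^{|G|}$. By Lemma~\ref{lem:cover} with $I=\emptyset$, two given distinct assets lie in different classes of $\Pcal_b$ with probability at least $1/2$.

Put $\Phi_b=\sum_{C\in\Pcal_b}|C|\log|C|$. Then $\Phi_0=0$ and $\Phi_\ell\le|T|\log s$. Let $\sigma_b$ be a permutation of $T$, determined by $W_b$ alone, whose cycles are the classes under merging by $W_b$. It moves at least $|T|-\nu_T(W_b)$ assets, and it maps every class of $\Pcal_b$ onto itself.

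Let $C\in\Pcal_{b-1}$ be contained in $C'\in\Pcal_b$. Then
\[
|\{i\in C:\sigma_b(i)\notin C\}|\le\min\{|C|,\,|C'|-|C|\}\le|C|\log\frac{|C'|}{|C|} .
\]
The last step uses $\min\{t,1-t\}\le t\log(1/t)$, which is clear on $(0,1/2]$ and follows from concavity on $[1/2,1]$. Summing over $C$ shows that $\Phi_b-\Phi_{b-1}$ is at least the number of assets $i$ that $\Pcal_{b-1}$ separates from $\sigma_b(i)$. Since $\sigma_b$ is independent of $\Pcal_{b-1}$,
\[
\E[\Phi_b-\Phi_{b-1}]\ge\tfrac12\,\E\big[|T|-\nu_T(W)\big].
\]
Sum over $b\in[\ell]$ and use $2\log s\le\delta^2\ell$.
\end{proof}

Assets of different types $u,v$ are \emph{consistent} if their strings agree on $V_u\cap V_v$. The last lemma of this stage connects consistency with the value of $\Psi$.

\begin{lemma}\label{lem:graph}
Let $W$ be a transversal. Let $L$ be a set of assets with types in $W$, no two of which are merged by $W$. The graph on $L$ that joins consistent assets has largest adjacency eigenvalue at most $(\val(\Psi)+\delta)(w-1)$.
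\end{lemma}

\begin{proof}
It suffices to consider one connected component. Its strings all agree on $V_W$. Hence it has at most one asset of each type, and at most $w$ vertices. The strings in a clique have a common extension to $\Omega$, which satisfies the constraints of their types. So every clique has size at most the integer $\kappa:=\val(\Psi)w$.

Suppose that vertices $i,j$ of types $u\ne v$ have $\Delta$ common neighbors, and let $X$ be the set of types of these neighbors. Then $z_i$ and $z_j$ agree at each $\omega\in V_u\cap V_v$ for which $R(\omega)$ meets $X$. They can therefore differ in at most $(1-\theta)^\Delta|\Omega|\le\eta^2|\Omega|$ positions of $V_u\cap V_v$, and (D) shows that they are consistent. Thus nonadjacent vertices have fewer than $\Delta$ common neighbors. Such graphs are called $\Delta$-closed in \cite{FRSWW}.

Let a vertex $y$ have degree $d_y$, and let $e_y$ count the nonadjacent pairs among its neighbors. The previous paragraph gives $\sum_ye_y\le\Delta w^2/2$. For a neighbor $i$ of $y$, let $b_i$ count the other neighbors of $y$ that are not adjacent to $i$. Two nonadjacent neighbors $i,j$ satisfy $b_i+b_j>d_y-\Delta$. Hence the neighbors with $b_i\le(d_y-\Delta)/2$ form a clique. If $d_y>\kappa+\Delta$, it follows that
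\[
2e_y=\sum_ib_i\ge(d_y-\kappa)(d_y-\Delta)/2 .
\]
In every case, $d_y\le\kappa+\Delta+2\sqrt{e_y}$.

We can thus reduce the maximum degree to at most $\kappa+\Delta$ by deleting at most $2\sum_y\sqrt{e_y}\le\sqrt{2\Delta}\,w^{3/2}$ edges. The adjacency matrix of the deleted edges has Frobenius norm at most $2\Delta^{1/4}w^{3/4}$. The largest eigenvalue is therefore at most $\kappa+\Delta+2\Delta^{1/4}w^{3/4}$, and (\ref{eq:par2}) completes the proof.
\end{proof}

\section{Stage Two: The Predictability Matrix}\label{sec:two}

Fix a palette $c$, and let $x$ be a vector indexed by its assets. For a type $u$ and a set $J\subseteq U$, define a vector $\pi_{u,J}x$ indexed by the strings on $V_{J\cup\{u\}}$. Its entry at a string $\zeta$ is the sum of $x_i$ over the assets $i$ of type $u$ whose string restricts to $\zeta$. Thus
\begin{equation}\label{eq:marg}
\|\pi_{u,J}x\|^2=\sum_{i,j\text{ of type }u}x_ix_j\,\mathbf 1[J\text{ merges }i,j].
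\end{equation}
Put $\beta_a=1/(2a^2)$ for $a\in[\ell]$, and $\beta_0=1-\sum_{a=1}^\ell\beta_a>0$. For a transversal $W$ and $t\in[0,1]$, define the positive semidefinite quadratic forms
\begin{align*}
Q_W(x)&=\frac1{w-1}\sum_{\{u,v\}\subseteq W,\ u\ne v}\big\|\pi_{u,\{v\}}x-\pi_{v,\{u\}}x\big\|^2,\\
g_W(x;t)&=\sum_{u\in W}\E_J\,\|\pi_{u,J}x\|^2,\qquad\text{where } J\sim\mu_t\text{ on }W\setminus\{u\},\\
\Pi_W(x)&=\sum_{a=0}^\ell\beta_a\,g_W(x;a^2/\ell^2).
\end{align*}
The first sum is over unordered pairs. The symmetric matrix $M_c$ is given by
\begin{equation}\label{eq:M}
x^TM_cx=B\,\E_W\big[(1-\delta)Q_W(x)+\delta\,\Pi_W(x)\big],
\end{equation}
and $M$ is the direct sum of the matrices $M_c$.

Let $x_W$ be the restriction of $x$ to assets with types in $W$, so that $B\,\E_W\|x_W\|^2=\|x\|^2$. For a coordinate vector $e_i$, both $Q_W(e_i)$ and $\Pi_W(e_i)$ equal one if the type of $i$ lies in $W$, and zero otherwise. Hence $M$ has unit diagonal. Since $g_W(x;0)=\|x_W\|^2$, we also have $M\succeq\delta\beta_0I_N\succ0$. Each entry of $M$ is a sum of rational terms whose number depends only on $(n,m,\delta)$, so $M$ is computable in the stated time.

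The weights $\beta_a$ come from the following form of Markov's inequality for polynomials. Using such inequalities to limit low-degree cancellation goes back to approximate inclusion--exclusion \cite{LN} and the polynomial method \cite{NS}.

\begin{lemma}\label{lem:markov}
If a polynomial $g$ of degree at most $\ell$ is nonnegative on $[0,1]$, then
\[
g'(0)\le4\ell^2\sum_{a=0}^\ell\beta_a\,g(a^2/\ell^2).
\]
\end{lemma}

\begin{proof}
Let $L_0,\dots,L_\ell$ be the Lagrange polynomials for the nodes $0^2,1^2,\dots,\ell^2$. Then $g'(0)=\ell^2\sum_aL_a'(0)\,g(a^2/\ell^2)$. We have $L_0'(0)=-\sum_{b=1}^\ell b^{-2}<0$. For $a\ge1$,
\[
|L_a'(0)|=\frac{(\ell!)^2/a^2}{\prod_{0\le b\le\ell,\ b\ne a}|a^2-b^2|}=\frac{2(\ell!)^2}{a^2(\ell-a)!\,(\ell+a)!}\le\frac2{a^2}=4\beta_a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
(i) Let $z\in\{0,1\}^\Omega$ satisfy $\Psi$, and put $c_I=\chi_I(z|_{V_I})$. Let $x$ equal $k^{-1/2}$ on the $k$ assets $(c,u,z|_{V_u})$ and zero elsewhere. For every $W$, we have $Q_W(x)=0$ and $\Pi_W(x)=w/k=1/B$. Thus $x^TMx=\delta$.

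(ii) As $M$ is block diagonal, it suffices to consider a unit vector $x$ supported on at most $s$ assets of one palette. Order its support by nonincreasing $|x_i|$. Given $W$, call a member of the support with type in $W$ a \emph{follower} if $W$ merges it with an earlier member of the same type. Otherwise call it a \emph{leader}. Write $x_W=x^L+x^F$ for the corresponding decomposition, which depends on $W$. Put $\alpha=1-\val(\Psi)$.

\smallskip
\emph{Step 1: followers have small norm.} For a type $u$ and $\tau\ge0$, let $T$ be the set of assets of type $u$ with $x_i^2>\tau$. It is an initial segment of the assets of that type. If $u\in W$, it therefore contains exactly $|T|-\nu_T(W)$ followers. Apply Lemma~\ref{lem:expand}, integrate over $\tau$, and sum over $u$. Since $\Pr(u\in W)=1/B$, we obtain
\begin{equation}\label{eq:foll}
B\,\E_W\|x^F\|^2\le\delta^2 .
\end{equation}

\emph{Step 2: leaders are controlled by $\val(\Psi)$.} No subset of $W$ merges two distinct leaders. By (\ref{eq:marg}), $\Pi_W(x^L)=\|x^L\|^2$. Expanding $Q_W$ and applying Lemma~\ref{lem:graph} gives
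\begin{equation}\label{eq:lead}
Q_W(x^L)=\|x^L\|^2-\frac2{w-1}\sum_{\{i,j\}\text{ consistent leaders}}x_ix_j\ \ge\ (\alpha-\delta)\|x^L\|^2 .
\end{equation}

\emph{Step 3: followers cannot cancel exposures cheaply.} Call $W$ \emph{good} if the conclusion of Lemma~\ref{lem:degree} holds for all pairs of the same type in the support of $x$. This fails with probability at most $s^22^{-\ell}$. For good $W$, equation (\ref{eq:marg}) shows that $g(t):=g_W(x^F;t)$ is a polynomial of degree at most $\ell$. It is nonnegative on $[0,1]$, and
\[
g'(0)=\sum_{u\in W}\ \sum_{v\in W\setminus\{u\}}\|\pi_{u,\{v\}}x^F\|^2-(w-1)\|x^F\|^2 .
\]
Using $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, Lemma~\ref{lem:markov} and (\ref{eq:par2}), we get
\[
Q_W(x^F)\le2\|x^F\|^2+\frac{2g'(0)}{w-1}\le2\|x^F\|^2+\frac{\delta^2}2\,\Pi_W(x^F).
\]
Moreover, $\Pi_W(x^F)\le2\Pi_W(x)+2\Pi_W(x^L)$. Hence
\begin{equation}\label{eq:cancel}
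Q_W(x^F)\le2\|x^F\|^2+\delta^2\,\Pi_W(x)+\delta^2\|x^L\|^2 .
\end{equation}

\emph{Step 4: combining the estimates.} Since $Q_W$ is positive semidefinite,
\[
Q_W(x)\ge(1-\delta)Q_W(x^L)-\delta^{-1}Q_W(x^F).
\]
For good $W$, inequalities (\ref{eq:lead}) and (\ref{eq:cancel}) now yield
\[
Q_W(x)+\delta\,\Pi_W(x)\ge(\alpha-3\delta)\|x^L\|^2-\frac2\delta\|x^F\|^2 .
\]
Multiply by $1-\delta$, and use $\Pi_W\ge0$ and $\|x^L\|^2=\|x_W\|^2-\|x^F\|^2$. This gives
\[
(1-\delta)Q_W(x)+\delta\,\Pi_W(x)\ge(\alpha-4\delta)\|x_W\|^2-\frac3\delta\|x^F\|^2 .
\]
If $W$ is not good, the left side is still nonnegative and the right side is at most one. By (\ref{eq:M}), (\ref{eq:foll}) and (\ref{eq:par1}),
\[
x^TMx\ge\alpha-4\delta-3\delta-Bs^22^{-\ell}\ge\alpha-8\delta .\qedhere
\]
\end{proof}

\section{Rounding the Semidefinite Relaxation}\label{sec:round}

We now prove Theorem~\ref{thm:alg}. The matrices $M$ and $A$ may have operator norm of order $N$, so approximating the SDP solution in trace norm is not enough. We instead bound the error by a diagonal matrix of small trace. The tool is a perturbation that turns a polynomial into a sum of squares, in the spirit of \cite{LaNe}.

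\begin{lemma}\label{lem:sos}
Let $Y\succeq0$ satisfy $\tr(Y)=1$ and $\|Y\|_1\le k$. Let $0<\alpha\le1/4$, and let $d$ be the least even integer with $2\alpha d^2\ge k$. There are a diagonal matrix $D\succeq0$ of trace one and at most $2N$ vectors $y_j$ such that
\[
Y+\alpha D\preceq\sum_jy_jy_j^T\preceq Y+3\alpha D,\qquad \sum_j\|y_j\|_1^2\le\Lambda:=18(k+1)7^d .
\]
\end{lemma}

\begin{proof}
Discard the zero rows and columns of $Y$. Put $\rho=\|Y\|_1$ and
\[
D_{ii}=\rho^{-1}\sum_j|Y_{ij}|,\qquad S=\rho^{-1}YD^{-1},\qquad Z=\rho^{-1}D^{-1/2}YD^{-1/2}.
\]
Every column of $S$ has $\ell_1$ norm one. The matrix $Z\succeq0$ is similar to $S$, so its eigenvalues lie in $[0,1]$.

Let $T_d$ be the Chebyshev polynomial of degree $d$, and set
\[
F(t)=\rho t+\alpha\big(2+T_d(1-2t)\big).
\]
Since $d$ is even, $T_d\ge-1$ on $\R$, and so $F(t)\ge0$ for $t\ge0$. For $t<0$, convexity gives $T_d(1-2t)\ge1+2d^2|t|$, and again $F(t)\ge0$. Pairing conjugate roots of $F$ gives $F=p_1^2+p_2^2$ for real polynomials of degree at most $d/2$.

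For $a\in\{1,2\}$ and each index $i$, let
\[
y_{a,i}=D^{1/2}p_a(Z)e_i=p_a(S)D^{1/2}e_i .
\]
Then $\sum_{a,i}y_{a,i}y_{a,i}^T=D^{1/2}F(Z)D^{1/2}$. The matrix inequalities follow because $\alpha\le F(t)-\rho t\le3\alpha$ on $[0,1]$.

On $[0,1]$ we have $|p_a|\le\sqrt{k+1}$. The coefficients of $p_a$ in the basis $T_b(1-2t)$ are therefore at most $2\sqrt{k+1}$ in absolute value. By the Chebyshev recurrence, the absolute values of the monomial coefficients of $T_b(1-2t)$ sum to at most $7^b$. Those of $p_a$ thus sum to at most $3\sqrt{k+1}\,7^{d/2}$. As $S$ does not increase $\ell_1$ norms, $\|y_{a,i}\|_1^2\le9(k+1)7^dD_{ii}$. Summing over $a$ and $i$ completes the proof.
\end{proof}

The next two lemmas are standard, and we include their short proofs. The first is the greedy form of Maurey's sampling argument \cite{Jones}.

\begin{lemma}\label{lem:maurey}
Let $(P)$ be normalized. For $y\in\R^N$ and an integer $\sigma\ge1$, one can compute in $\mathrm{poly}(N)$ operations a vector $\tilde y$ with $\|\tilde y\|_0\le\sigma$ and
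\[
|y^TCy-\tilde y^TC\tilde y|\le4\|y\|_1^2/\sqrt\sigma\qquad\text{for } C\in\{I_N,M,A\}.
\]
\end{lemma}

\begin{proof}
If $\sigma\ge N$, take $\tilde y=y$. Otherwise, let $\|v\|_*^2=v^T(I_N+M+A)v$. The vector $y$ is the mean of a distribution on the atoms $\pm\|y\|_1e_i$, each of which has $\|\cdot\|_*^2\le3\|y\|_1^2$. Choose atoms $a_1,\dots,a_\sigma$ in turn, with $a_j$ minimizing $\|\sum_{b\le j}(a_b-y)\|_*^2$. A random atom increases this quantity by at most $3\|y\|_1^2$ in expectation, so the best atom does no worse. The average $\tilde y$ of the atoms satisfies $\|y-\tilde y\|_*^2\le3\|y\|_1^2/\sigma$ and $\|\tilde y\|_1\le\|y\|_1$. Apply the Cauchy--Schwarz inequality to $(y-\tilde y)^TC(y+\tilde y)$, using $v^TCv\le\|v\|_1^2$.
\end{proof}

The second is the rank-one decomposition of Sturm and Zhang \cite{SZ}. The same hidden convexity underlies the restricted subproblems in \cite{MS}.

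\begin{lemma}\label{lem:rank}
Let $X=yy^T+zz^T$ have trace one. There is a unit vector $x$ in the span of $y$ and $z$ with $x^TAx=\tr(AX)$ and $x^TMx\le\tr(MX)$.
\end{lemma}

\begin{proof}
Let $C=A-\tr(AX)I_N$, so that $y^TCy+z^TCz=0$. Replacing $(y,z)$ by $(y\cos t+z\sin t,\ z\cos t-y\sin t)$ preserves $X$. At $t=\pi/2$ the sign of $y^TCy$ is reversed, so some $t$ gives $y^TCy=z^TCz=0$. It is found by solving a quadratic equation. One of the two rotated vectors is nonzero and has Rayleigh quotient at most $\tr(MX)$ with respect to $M$. Normalize it.
\end{proof}

\begin{algorithm}[H]
\caption{Rounding the SDP Relaxation of $(P)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Solve (\ref{eq:sdp}) to get $Y$, and set $\alpha=\varepsilon/4$.
\STATE Compute the vectors $y_j$ of Lemma~\ref{lem:sos}.
\STATE Compute $\tilde y_j$ by Lemma~\ref{lem:maurey} with $\sigma=\lceil(4\Lambda/\alpha)^2\rceil$. Normalize the nonzero $\tilde y_j$ to unit vectors $v_j$.
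\STATE Over convex combinations $X$ of the matrices $v_jv_j^T$, minimize $\tr(MX)$ subject to $\tr(AX)\ge(1-\varepsilon)\phi-\varepsilon$. Take a basic optimal solution.
\STATE Output the vector $x$ that Lemma~\ref{lem:rank} gives for $X$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $x^*$ solves $(P)$, then $x^*(x^*)^T$ is feasible for (\ref{eq:sdp}). Hence $\tr(MY)\le\opt$. Let $\tilde Y=\sum_j\tilde y_j\tilde y_j^T$. Normalization gives $0\le\tr(MD),\tr(AD)\le1$. Since $4\Lambda/\sqrt\sigma\le\alpha$, Lemmas~\ref{lem:sos} and~\ref{lem:maurey} yield
\[
1\le\tr(\tilde Y)\le1+\varepsilon,\qquad \tr(M\tilde Y)\le\opt+\varepsilon,\qquad \tr(A\tilde Y)\ge\phi-\alpha .
\]
Thus $\tilde Y/\tr(\tilde Y)$ is feasible in Line 4, with value at most $\opt+\varepsilon$. That linear program has two constraints besides nonnegativity, so a basic solution uses at most two of the vectors $v_j$. By Lemma~\ref{lem:rank}, the output satisfies both inequalities of the theorem and has at most $2\sigma=2^{O(\sqrt{k/\varepsilon})}$ nonzero entries. The operation count follows from the constructions in the three lemmas.
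\end{proof}

\begin{remark}
Suppose that $\phi<1$ and that some asset $i$ has variance one. The volatility constraint can then be met exactly. For $\beta=2\varepsilon/(1-\phi)\le1$, apply Lemma~\ref{lem:rank} to $(1-\beta)xx^T+\beta e_ie_i^T$. The result holds at most one more asset, has variance at least $\phi$, and has objective value at most $\opt+\varepsilon+\beta$.
\end{remark}

\section{Conclusion}\label{sec:end}

Under ETH and at any small fixed accuracy, the number of assets that an efficient algorithm needs in order to match the best mean-reverting portfolio with $k$ assets lies between $2^{k^{1/3}/\log k}$ and $2^{O(\sqrt k)}$. The lower bound is a worst-case statement, and its instances have far more assets than $k$. It shows that a global guarantee with $\mathrm{poly}(k)$ assets, for a greedy, penalty or any other efficient method, must rest on assumptions about the market. Whether the true exponent is $1/3$, $1/2$ or in between remains open.

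\end{document}
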